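\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1]{\begin{trivlist}\item[\hskip\labelsep{\bfseries #1.}]}{\hfill$\square$\end{trivlist}}
\newenvironment{defn}[1]{\begin{trivlist}\item[\hskip\labelsep{\bfseries #1:}]}{\end{trivlist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\title{Direct Estimation of Information Divergence with a Fixed Number of Neighbors: A Percolation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two samples of total size $n$ are pooled, and only their $k$-nearest neighbor ($k$-NN) graph is kept, with each vertex colored by its sample. Noshad, Moon, Sekeh and Hero estimated R\'enyi and f-divergences from this graph with $k$ growing as a power of $n$, and asked for direct procedures that converge for fixed $k$. We answer this question in every dimension $d\ge2$. Consistent estimation is possible for every $k\ge1$, with no smoothness assumption. The attainable accuracy has a phase transition at a percolation threshold $k^*(d)$, which equals $2$ for large $d$. Consider $\gamma$-H\"older densities on the torus. For $k\ge k^*$ and a bounded density ratio, a nearly linear time estimator of KL and R\'enyi divergence has MSE $n^{-1}+n^{-4\gamma/d}$ up to logarithms, and the Bayes error can be estimated at a polynomial rate. For $k<k^*$, the minimax error over all functions of the graph is governed by best polynomial approximation of degree $\Theta(\log n)$. The minimax MSE is then $\Theta(1/\log^2 n)$ for the Bayes error, and $n^{-\Theta(1/\sqrt K)}$ for KL and R\'enyi divergence when the density ratio lies in $[1/K,K]$.
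\end{abstract}

\section{Introduction}

The Kullback-Leibler (KL) divergence, the R\'enyi divergences and the total variation distance quantify how well two distributions can be told apart. Plug-in methods estimate them through the two densities. Direct methods read them off a graph built on the pooled sample. The classical examples count the edges that join the two samples, in the $k$-NN graph \cite{henze} or in the minimal spanning tree \cite{hp}. These graphs have bounded degree, but the counts converge to one particular divergence, that of Henze and Penrose.

Noshad, Moon, Sekeh and Hero \cite{nnr} extended the direct approach to R\'enyi and f-divergences. Their nearest neighbor ratio (NNR) estimator uses only the colors of the $k$ neighbors of each point. It has a bias term of order $1/k$, and their MSE bound $O(n^{-2\gamma/(\gamma+d)})$ requires $k\asymp n^{\gamma/(\gamma+d)}$. They left open whether a direct procedure can converge with $k$ fixed. The work of Wisler et al.\ \cite{wisler} explains the difficulty. For fixed $k$, averages of neighborhood color counts converge to integrals of polynomials of bounded degree in the posterior class probability, and the divergences above are not of this form.

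In this work we determine what the whole colored graph reveals when $k$ is fixed. A connected set of $m$ vertices occupies a small region, so its colors resemble $m$ tosses of one coin. The $k$-NN rule is scale invariant, so the chance that a vertex belongs to such a set is asymptotically the same everywhere. Averaging over large components therefore gives a consistent estimator, even for $k=1$.

The accuracy depends on how often large components occur. There is an integer $k^*(d)$ below which their frequency decays exponentially in $m$. For $k\ge k^*$ we estimate KL and R\'enyi divergence with MSE $n^{-\min(1,4\gamma/d)}$ up to logarithms. This improves on the NNR bound while using a graph of bounded degree. Our main result is a converse for $k<k^*$: the graph does not distinguish suitable models that share only the first $O(\log n)$ moments of the posterior probability. This limits every algorithm whose input is the colored graph, including ensembles and message passing of any depth. In high dimension, for example, the best error for the Bayes error is of order $1/\log n$ with one neighbor, and is polynomially small with two.

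Several earlier estimators converge for fixed $k$ by using nearest neighbor \emph{distances} within each sample as density estimates \cite{poczos,ryu}. With distances or coordinates available, sharper results are known \cite{bs,krish,hm}. In particular, the parametric rate for R\'enyi divergence is attainable exactly when the smoothness is at least $d/4$ \cite{krish}. These methods need information that the colored graph does not contain. We know of no earlier minimax analysis of divergence estimation from that graph with $k$ fixed. Percolation of $k$-NN graphs was studied in \cite{hagg,bb,kmn}.

Polynomial approximation and moment matching are standard tools in functional estimation \cite{lns,wuyang}. The closest statistical model to ours is a population of independent coins, each tossed a few times \cite{tkv}. The components of a $k$-NN graph are dependent, however, and their joint law involves moments of every order. The main technical task is to show that this dependence does not help the statistician. For this we combine a smoothness estimate in the spirit of \cite{rr} with Dobrushin's inductive form of the cluster expansion \cite{dob}, carried out in an algebra of convolution operators.

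\section{A direct estimator with fixed $k$}

In this section we define the model, the threshold and the estimator, and state the results. They are proved in Section \ref{sec:proof}.

Fix $d\ge2$ and $k\ge1$. Let $X$ and $Y$ be independent i.i.d.\ samples of size $N$ from densities $f_1$ and $f_2$, and put $n:=2N$. The \emph{colored $k$-NN graph} $G$ has a directed edge from each point of $X\cup Y$ to each of its $k$ nearest neighbors. Each edge carries its rank in $\{1,\dots,k\}$, and each vertex is colored by its sample. Components and hop distances ignore edge directions. A \emph{graph estimator} is any function of $G$, possibly randomized. Each sample is exchangeable, so only the isomorphism class of $G$ matters.

Put $f:=(f_1+f_2)/2$ and $p:=f_1/(f_1+f_2)$. We estimate
\[
D_\varphi:=\int\varphi(p(x))f(x)\,dx .
\]
The f-divergence $\int g(f_1/f_2)f_2$ corresponds to $\varphi(t)=2(1-t)g(t/(1-t))$.

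\begin{defn}{Density class}
Fix $0<\gamma\le1$, $C_H\ge32$, $0<C_L\le1\le C_U$ and $K\in[2,\infty]$. The class $\mathcal F$ consists of the pairs of densities on the flat torus $\T=(\R/\mathbb Z)^d$ with
\[
|f_i(x)-f_i(y)|\le C_H\|x-y\|^\gamma,\qquad C_L\le f\le C_U,\qquad p\in I:=\Big[\frac1{K+1},\frac K{K+1}\Big].
\]
The last condition says $1/K\le f_1/f_2\le K$. For $K=\infty$ we take $I=[0,1]$.
\end{defn}

Let $\mathcal R_k(\varphi):=\inf\sup_{\mathcal F}\E(\widehat D-D_\varphi)^2$, where the infimum is over graph estimators. Let $\|\cdot\|_I$ be the supremum norm on $I$, and let $E_m(\varphi):=\min_{\deg q\le m}\|\varphi-q\|_I$.

\begin{defn}{Threshold}
Add the origin to a homogeneous Poisson process in $\R^d$. Let $\theta_m$ be the probability that its component in the $k$-NN graph has at least $m$ vertices. This does not depend on the intensity, and it is nondecreasing in $k$. Let $k^*=k^*(d)$ be the least $k$ for which $\theta_m$ does not decay exponentially in $m$.
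\end{defn}

\begin{remark}
Clearly $k^*\le k_c$, where $k_c$ is the least $k$ that produces an infinite component. Lemma \ref{lem:size} gives $k^*\ge2$. H\"aggstr\"om and Meester \cite{hagg} proved that $k_c<\infty$ for $d\ge2$ and that $k_c=2$ for large $d$. Hence $k^*=2$ for large $d$. In the plane $k_c\le11$, and there is strong numerical evidence that $k_c=3$ \cite{bb}.
\end{remark}

\begin{defn}{Component Neighborhood (CN) Estimator}
Choose $m\ge1$ and $h:\{0,\dots,m\}\to\R$. Let $\mathcal V_m$ be the set of vertices whose component has at least $m$ vertices. For $i\in\mathcal V_m$, let $N_i$ be the number of $X$ points among the $m$ vertices closest to $i$ in hop distance, including $i$. Let $\bar h_i$ be the mean of $h(N_i)$ when ties are broken uniformly at random. Define
\[
\widehat D_{m,h}:=\frac1{|\mathcal V_m|}\sum_{i\in\mathcal V_m}\bar h_i ,
\]
with the value $0$ if $\mathcal V_m$ is empty.
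\end{defn}

\begin{algorithm}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Colored $k$-NN graph $G$, size $m$, weights $h$}
Discard the components with fewer than $m$ vertices\;
\For{each remaining vertex $i$}{
Add breadth-first layers around $i$ until at least $m$ vertices are reached\;
$\bar h_i\leftarrow$ mean of $h(N_i)$ under hypergeometric sampling from the last layer\;}
\Output{The average of the $\bar h_i$}
\caption{CN Estimator}
\end{algorithm}

\begin{theorem}\label{thm:cons}
Let $k\ge1$, and let $\varphi$ be continuous on $I$. There is a graph estimator that converges in probability to $D_\varphi$ for every pair of densities on $\R^d$ such that $p\in I$ wherever $f>0$.
\end{theorem}

\begin{theorem}\label{thm:super}
Let $k\ge k^*$. If $\varphi$ is analytic in a neighborhood of $I$, then a CN estimator with $m=O(\log^4n)$ satisfies
\[
\sup_{\mathcal F}\E(\widehat D_{m,h}-D_\varphi)^2\le(\log n)^{O(1)}\big(n^{-1}+n^{-4\gamma/d}\big).
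\]
If $\varphi$ is only H\"older continuous on $I$, then a CN estimator has MSE $O(n^{-c})$ over $\mathcal F$, for some $c>0$.
\end{theorem}

\begin{theorem}\label{thm:sub}
Let $k<k^*$. There are positive constants $A=A(d,k)$ and $a=a(d,k,\gamma)$ such that, for all large $n$ and every continuous $\varphi$ on $I$,
\[
\frac1{640}\,E_{\lceil A\log n\rceil}(\varphi)^2\;\le\;\mathcal R_k(\varphi)\;\le\;2E_{\lfloor a\log n\rfloor}(\varphi)^2+\|\varphi\|_I^2\,n^{-a}.
\]
A CN estimator attains the upper bound.
\end{theorem}

\begin{remark}
The graph has bounded degree, so Algorithm 1 takes $O(nm)$ arithmetic operations. For $\gamma\ge d/4$ the first rate in Theorem \ref{thm:super} is parametric up to logarithms. This is the same smoothness threshold as for estimators that see all coordinates \cite{krish}. For $\gamma<d/4$ we do not claim that the exponent $4\gamma/d$ is optimal.
\end{remark}

\section{Proof}\label{sec:proof}

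We derive the theorems from three lemmas, which are proved in the Appendix. Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. Let $\T_n$ be the torus rescaled to have volume $n$.

The first lemma shows that $\theta_m$ decays either exponentially or at most polynomially, so that no value of $k$ falls between our two cases.

\begin{lemma}\label{lem:size}
We have $k^*\ge2$, and the following hold with constants depending only on $d$ and $k$.
\begin{itemize}
\item[(a)] For every $k\ge1$, $\theta_m\ge e^{-Cm}$.
\item[(b)] If $k\ge k^*$, then $\theta_m\ge c\,m^{-d-1}$.
\item[(c)] Let $k<k^*$, and consider a unit intensity Poisson process on $\R^d$ or $\T_n$. Given $j$ unit cubes, let $W$ be the total size of the components that have a vertex in one of them. Then $\Pr(W\ge s)\le C^je^{-cs}$.
\end{itemize}
\end{lemma}

The second lemma controls the CN estimator. Write $B_mh(t):=\E\,h(\mathrm{Bin}(m,t))$ and $\mu_h:=\int B_mh(p)f$.

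\begin{lemma}\label{lem:est}
\begin{itemize}
\item[(a)] For fixed $m,h$ and arbitrary densities on $\R^d$, $\widehat D_{m,h}\to\mu_h$ in probability.
\item[(b)] Uniformly over $\mathcal F$, $m$ and $h$,
\[
\big(\E(\widehat D_{m,h}-\mu_h)^2\big)^{1/2}\le\frac{C\|h\|_\infty}{\theta_m}(m\log n)^{2d+4}\big(n^{-1/2}+n^{-2\gamma/d}\big).
\]
\end{itemize}
\end{lemma}

Since $|\mu_h-D_\varphi|\le\|B_mh-\varphi\|_I$, the upper bounds reduce to choosing $h$.

\begin{pf}{Proof of Theorem \ref{thm:cons}}
Let $\nu$ be the law of $p(x)$ for $x\sim f$. Let $\widehat M_j\in[0,1]$ be the CN estimator with $m=j$ and $h(s)=1\{s=j\}$. By Lemma \ref{lem:est}(a), $\widehat M_j\to\int t^jd\nu$ in probability for each $j$. Choose a probability measure $\widehat\nu$ on $I$ that minimizes $\sum_j2^{-j}|\int t^jd\widehat\nu-\widehat M_j|$ to within $1/n$. The value of this criterion at $\nu$ tends to $0$, so every moment of $\widehat\nu$ converges in probability to that of $\nu$. By the Weierstrass theorem, $\int\varphi\,d\widehat\nu\to\int\varphi\,d\nu=D_\varphi$.
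\end{pf}

\begin{pf}{Proof of Theorem \ref{thm:super}}
For analytic $\varphi$ there is $\delta>0$ with $|\varphi^{(j)}|/j!\le C\delta^{-j}$ on $I$ for all $j$. Put $s=\lceil\log^2n\rceil$ and $m=s(s+1)$. Split $m$ independent Bernoulli($t$) variables, $t\in I$, into $s+1$ groups of size $s$, with sample means $t_0,\dots,t_s$. Let $\hat t$ be the point of $I$ closest to $t_0$, and put
\[
h':=\sum_{j=0}^s\frac{\varphi^{(j)}(\hat t)}{j!}\prod_{l=1}^j[t_l-\hat t\,],
\]
where $[\,\cdot\,]$ denotes clipping to $[-\delta/2,\delta/2]$. Then $|h'|\le2C$.

By Hoeffding's inequality, $|\hat t-t|\le\delta/4$ except with probability $O(e^{-cs})$. Given such a $\hat t$, the clipped factors are independent with common mean $t-\hat t+O(e^{-cs})$. Taylor's formula now gives $\E h'=\varphi(t)+O(e^{-cs})$. Let $h$ be the conditional mean of $h'$ given the sum of the $m$ variables. It does not depend on $t$, it is bounded by $2C$, and $\|B_mh-\varphi\|_I=O(e^{-cs})$. Apply Lemmas \ref{lem:size}(b) and \ref{lem:est}(b).

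If $\varphi$ is $\beta$-H\"older, let $h(s)$ be the value of $\varphi$ at the point of $I$ closest to $s/m$. Then $\|B_mh-\varphi\|_I\le Cm^{-\beta/2}$. Apply the same lemmas with $m=\lfloor n^c\rfloor$ and $c$ small.
\end{pf}

For the lower bound we use special posteriors. A \emph{staircase} is a continuous function $p:\T\to[0,1]$ of the first coordinate, made of finitely many linear ramps separated by flats on which it is constant. Ramps of length zero are allowed. Two staircases $p^0,p^1$ are \emph{$m$-matched} if they have the same cyclic sequence of ramps, and hence the same flat levels $t_i$, and the lengths $\ell^0_i,\ell^1_i$ of their flats satisfy
\begin{equation}\label{eq:match}
\sum_i(\ell^0_i-\ell^1_i)\,t_i^s=0,\qquad s=0,\dots,m.
\end{equation}

\begin{lemma}\label{lem:main}
Let $k<k^*$. There is $A=A(d,k)$ such that the following holds for large $n$. Let $p^0,p^1$ be $\lceil A\log n\rceil$-matched staircases whose flats all have length at least $\log^{-2}n$. Suppose that each has a flat at level $1/2$ of length at least $1/4$. Take a Poisson process of intensity $n$ on $\T$, and assign each point $x$ independently to $X$ with probability $p^e(x)$, and otherwise to $Y$. Then the laws of $G$ for $e=0$ and $e=1$ are within $2n^{-3}$ in total variation.
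\end{lemma}

\begin{pf}{Proof of Theorem \ref{thm:sub}}
\emph{Upper bound.} Let $m=\lfloor a\log n\rfloor$, and let $q(t)=\sum q_jt^j$ attain $E_m(\varphi)$. We have $|q|\le2\|\varphi\|_I$ on $[1/3,2/3]\subseteq I$. The Bernstein-Walsh and Cauchy inequalities give $\sum|q_j|\le C^m\|\varphi\|_I$, with $C$ absolute. Put $h(s)=\sum_jq_j\binom sj/\binom mj$. Then $B_mh=q$ and $\|h\|_\infty\le C^m\|\varphi\|_I$. For $a$ small, Lemmas \ref{lem:size}(a) and \ref{lem:est}(b) give the bound.

\emph{Lower bound.} Let $m=\lceil A\log n\rceil$, and assume $E_m(\varphi)>0$. By Chebyshev's theorem, the error of the best approximation alternates between $\pm E_m(\varphi)$ at some points $t_1<\dots<t_{m+2}$ of $I$. The divided difference at these points has weights of alternating sign and annihilates polynomials of degree $m$. Normalizing its positive and negative parts gives probability measures $\nu^0,\nu^1$ with the same first $m$ moments and $|\int\varphi\,d(\nu^1-\nu^0)|=2E_m(\varphi)$.

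Define $p^e$ on $[0,1/2]$ as follows. It starts with a flat at level $1/2$, visits the levels $t_1,\dots,t_{m+2}$ in order, and returns to $1/2$. The ramps have slope $\pm16$, and the flat at $t_i$ has length
\[
\frac1{16}\Big(\nu^e(\{t_i\})+\frac1{m+2}\Big).
\]
The ramps have total length at most $1/8$, and these flats have total length $1/8$. The initial flat takes the remaining length, which is at least $1/4$. On $[1/2,1]$ put $p^e(u)=1-p^0(u-1/2)$ for both values of $e$.

The first moments agree, so $\int p^1=\int p^0=1/2$. Thus $f_1=2p^e$ and $f_2=2(1-p^e)$ define two members of $\mathcal F$. Their values of $D_\varphi$ differ by $\Delta=E_m(\varphi)/8$, and Lemma \ref{lem:main} applies.

Under both hypotheses, $|X|$ and $|Y|$ are independent Poisson variables of mean $N$. The event $|X|=|Y|=N$ is determined by $G$ and has probability at least $c/n$. Conditioning on it yields the model with fixed sample sizes, in which the two laws of $G$ are therefore within $Cn^{-2}$. Le Cam's two-point bound gives $\mathcal R_k(\varphi)\ge(1-Cn^{-2})\Delta^2/8\ge E_m(\varphi)^2/640$.
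\end{pf}

\section{Examples}

In this section we evaluate the bounds for the standard divergences.

\begin{corollary}
The minimax MSE of graph estimators over $\mathcal F$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & $k<k^*$ & $k\ge k^*$\\\hline
Bayes error and total variation, any $K$ & $\Theta(\log^{-2}n)$ & $O(n^{-c})$\\
Squared Hellinger distance, $K=\infty$ & $\Theta(\log^{-2}n)$ & $O(n^{-c})$\\
KL and R\'enyi ($\alpha>0$, $\alpha\ne1$), $K<\infty$ & $n^{-\Theta(1/\sqrt K)}$ & $\le n^{-\min(1,4\gamma/d)}(\log n)^{O(1)}$
\end{tabular}
\end{center}
The constants in $\Theta(1/\sqrt K)$ depend only on $d,k,\gamma$.
\end{corollary}

\begin{pf}{Proof}
Total variation has $\varphi(t)=|2t-1|$, and the Bayes error is an affine function of it. The squared Hellinger distance has $\varphi(t)=1-2\sqrt{t(1-t)}$. Parametrize $I$ by $t=\frac12+\frac{|I|}2\cos u$. Up to affine changes these functions become $|\cos u|$ and, when $I=[0,1]$, $|\sin u|$. Bernstein's theorem on the approximation of $|x|$ gives $E_m\asymp1/m$ in both cases \cite{dl}.

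KL divergence has $\varphi(t)=2t\log(t/(1-t))$. R\'enyi divergence equals $(\alpha-1)^{-1}\log D_\varphi$ with $\varphi(t)=2t^\alpha(1-t)^{1-\alpha}$. For $K<\infty$ this $D_\varphi$ stays in a compact subset of $(0,\infty)$, so the logarithm changes the minimax MSE only by constant factors.

Put $t=\frac12+\frac{|I|}4(z+z^{-1})$ and $\varrho=(\sqrt K+1)/(\sqrt K-1)$. Both functions are analytic for $1/\varrho<|z|<\varrho$. Their only possible singularities on $|z|=\varrho$ are algebraic or logarithmic ones at $\pm\varrho$, and the one at $\varrho$ is always present. By singularity analysis \cite[Ch.~VI]{fs}, the Chebyshev coefficients $c_j$ satisfy $\max(|c_j|,|c_{j+1}|)=\varrho^{-j+o(j)}$. Since $\frac12\max_{j>m}|c_j|\le E_m\le\sum_{j>m}|c_j|$, we get $E_m=\varrho^{-m+o(m)}$. Finally, $\log\varrho\asymp K^{-1/2}$. The table now follows from Theorems \ref{thm:super} and \ref{thm:sub}.
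\end{pf}

\section{Conclusion}

Direct divergence estimation is possible with any fixed number of neighbors, which answers the question of \cite{nnr}. A polynomial rate for the Bayes error is attainable if and only if $k\ge k^*$. The same condition decides whether KL and R\'enyi divergence admit a rate whose exponent does not deteriorate with $K$.

Our rates are proved for equal sample sizes on the torus. It remains open whether the lower bound survives when edge lengths are observed, and what the optimal exponents are above the threshold. We also do not know whether $k^*=k_c$ in every dimension.

\section*{A. Component Size Proof}

We use the multivariate Mecke formula \cite[Ch.~4]{lp}. For a Poisson process $\omega$, it states that
\[
\E\sum_{\mathbf x\subset\omega,\,|\mathbf x|=m}F(\mathbf x,\omega\setminus\mathbf x)=\int\E F(\mathbf x,\omega)\,d\mathbf x ,
\]
where $d\mathbf x$ is $1/m!$ times the $m$-fold product of the intensity measure.

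We also need a geometric observation. Suppose $y\to x$ is an edge and $w$ lies on the segment from $y$ to $x$. Then
\begin{equation}\label{eq:star}
B(w,r)\text{ contains at least }k+1\text{ points}\quad\Longrightarrow\quad\|w-x\|\le r .
\end{equation}
Otherwise $k$ points other than $y$ would lie within distance $\|y-w\|+r<\|y-x\|$ of $y$.

Call a location $x$ \emph{$r$-regular} if every ball of radius $r$ centered in $B(x,2r)$ contains at least $k+1$ points. By \eqref{eq:star}, all edges at an $r$-regular vertex $x$ have length at most $r$. Its regularity, these edges and their ranks are determined by the points in $B(x,3r)$. Consider a Poisson process or a sample whose intensity is bounded below. Covering by balls of radius $r/2$ shows that, for $R\ge r\ge1$, all locations in a ball of radius $R$ are $r$-regular except with probability $CR^de^{-cr^d}$.

\begin{pf}{Proof of Lemma \ref{lem:size}}
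\emph{Parts (b) and (c).} We use a standard block argument to show that
\begin{equation}\label{eq:liminf}
\liminf_{m\to\infty}m^{d+1}\theta_m=0
\end{equation}
implies the bound in (c). This proves (c), because \eqref{eq:liminf} holds for $k<k^*$. It also proves (b). Indeed, with $j=1$ the Mecke formula gives $\theta_m\le\E[W1\{W\ge m\}]$, so \eqref{eq:liminf} forces exponential decay.

Fix a large $m$ with $\theta_m\le m^{-d-1}$, and put $r=\log m$ and $b=(m+4)r$. Tile the space by equal cubic blocks with side in $[b,2b]$. Call a block \emph{good} if all locations within distance $b$ of it are $r$-regular, and every vertex within distance $r$ of it has a component with fewer than $m$ vertices. This is determined by the points within distance $2b$ of the block. A block is bad with probability at most $q=Cb^d(\theta_m+e^{-cr^d})$, which can be made arbitrarily small by the choice of $m$.

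Draw edges as segments. If a component meets a good block, then by \eqref{eq:star} it has a vertex within distance $r$ of that block, and so its diameter is at most $b$. Let $S_0$ be the set of at most $2^dj$ blocks that meet the given cubes. Let $S$ be the set of bad blocks joined to $S_0$ by a chain of touching bad blocks. Every component counted by $W$ lies in $S$ or within distance $b$ of $S_0$.

There are at most $C^{t+j}$ candidates for $S$ with $t$ blocks, and each is entirely bad with probability at most $q^{t/C}$, where $C=C(d)$. For small $q$ it follows that $S$ is finite almost surely. The Cauchy-Schwarz inequality and the Poisson moment generating function give
\[
\E e^{\lambda W}\le\sum_{t\ge0}C^{t+j}q^{t/(2C)}\exp\big(Cb^d(e^{2\lambda}-1)(t+j)\big).
\]
Choose first $q$ and then $\lambda>0$ small. The sum is then at most $(C')^j$, which is the required bound.

\emph{The bound $k^*\ge2$.} For $k=1$ and large $R$, the component of the origin leaves $B(0,R)$ with probability at most $e^{-cR}$ \cite[Theorem 1.1]{kmn}. Take $R=m^{1/(2d)}$. This ball holds $m$ points with probability at most $e^{-cm}$. Hence \eqref{eq:liminf} holds, and $\theta_m$ decays exponentially.

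\emph{Part (a).} It suffices to treat $k=1$. In a rooted tree, let $s_v$ be the number of descendants of $v$, including $v$. We build spanning trees $\mathcal T_J$ of the grid $\{0,\dots,2^J-1\}^2$, rooted at $0$ and containing the bottom row and the left column. The tree $\mathcal T_0$ is one vertex. To form $\mathcal T_{J+1}$, take $\mathcal T_J$ and its translates by $(2^J,0)$, $(0,2^J)$ and $(2^J,2^J)$. Join the roots of the translates to $(2^J-1,0)$, $(0,2^J-1)$ and $(2^J-1,2^J)$, respectively.

This changes $s_v$ at no more than $3\cdot2^J$ vertices. Hence $w_J:=\sum_v\log s_v$ satisfies $w_{J+1}\le4w_J+3\cdot2^J\log4^{J+1}$, and $w_J=O(4^J)$. Dilate $\mathcal T_J$ by $2$ and add the midpoints of the edges. The resulting tree $\mathcal T\subset\R^d$ has $2\cdot4^J-1$ vertices and unit edges. Its nonadjacent vertices are at least $\sqrt2$ apart, and $\sum_v\log s_v\le C|\mathcal T|$.

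Put $\epsilon=1/100$ and $x_0=0$. For a vertex $v$ with parent $v'$, consider the positions
\[
x_v=x_{v'}+(1+\epsilon s_v^{-2})(v-v')+u_v,\qquad\|u_v\|\le\epsilon s_v^{-3}/10 .
\]
The values $s_v$ strictly decrease along paths from the root, so $\|x_v-v\|\le2\epsilon$. Since $s^{-2}-(s+1)^{-2}\ge s^{-3}/2$, the edge lengths strictly increase along these paths. If no other point lies within distance $2$ of the vertices of $\mathcal T$, then the nearest neighbor of each $x_v$, $v\neq0$, is $x_{v'}$. By the Mecke formula, such a configuration occurs with probability at least $e^{-C|\mathcal T|}\prod_{v\ne0}c\,s_v^{-3d}\ge e^{-C'|\mathcal T|}$. Choose $J$ with $m\le|\mathcal T|\le8m$.
\end{pf}

\section*{B. Bias and Variance Proof}

\begin{pf}{Proof of Lemma \ref{lem:est}}
For $\psi:\{0,\dots,m\}\to\R$ put $T_\psi:=n^{-1}\sum_{i\in\mathcal V_m}\bar\psi_i$. We have $T_1(\widehat D_{m,h}-\mu_h)=T_{h-\mu_h}$ and $|\widehat D_{m,h}-\mu_h|\le2\|h\|_\infty$. Therefore
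\[
\theta_m|\widehat D_{m,h}-\mu_h|\le|T_{h-\mu_h}|+2\|h\|_\infty|T_1-\theta_m| .
\]
Since $\mu_{h-\mu_h}=0$ and $\mu_1=1$, it suffices to control $T_\psi-\theta_m\mu_\psi$ for $|\psi|\le1$.

\emph{Part (a).} We use local convergence, as in \cite{py}. Pick two distinct vertices at random. Their locations $x,x'$ are asymptotically independent with density $f$. Almost surely they are distinct Lebesgue points of $f_1$ and $f_2$ at which $f>0$. Magnify the sample by $n^{1/d}$ around each of them. On fixed balls, the two pictures converge in total variation to independent homogeneous Poisson processes with an added center, colored independently with probabilities $p(x)$ and $p(x')$.

If all locations within distance $(m+1)r$ of the center are $r$-regular, its summand in $T_\psi$ is determined within distance $(m+4)r$. The limiting probability of this event tends to $1$ as $r\to\infty$. In the limit the summand has mean $\theta_mB_m\psi(p(x))$. Dominated convergence gives $\E T_\psi\to\theta_m\mu_\psi$ and $\E T_\psi^2\to(\theta_m\mu_\psi)^2$. As $\theta_m>0$, (a) follows.

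\emph{Part (b): localization.} Rescale to $\T_n$, and let $\omega$ be the colored sample. Color $i$ has intensity $\lambda_i(x)=f_i(n^{-1/d}x)/2$. Put $r=\log n$, $R=(m+4)r$ and $B=B(0,R)$. We may assume $R<n^{1/d}/4$, since otherwise the claim is trivial.

Let $H(\omega)$ be the sum of $\bar\psi_i$ over the vertices of $\mathcal V_m$ in $[-\frac12,\frac12]^d$. Reset $H$ to $0$ if this cube has more than $r^2$ points, or if some location in $B(0,(m+1)r)$ is not $r$-regular. Then $|H|\le r^2$, $H$ depends only on $\omega\cap B$, and $H(-\omega)=H(\omega)$. Except with probability $Cne^{-c\log^2n}$,
\[
T_\psi=T':=\frac1n\int_{\T_n}H(\omega-x)\,dx .
\]
So it is enough to study $T'$.

\emph{Variance.} Resampling one point changes $T'$ by at most $4r^2|B|/n$. The Efron-Stein inequality gives $\mathrm{Var}(T')\le CR^{2d+4}/n$.

\emph{Bias.} Let $\Phi(\lambda)$ be the mean of $H$ under a two-color Poisson process of intensity $\lambda$ on $B$. The restriction of the sample to $x+B$ is within $C|B|/n$ of a Poisson process in total variation. So $\E H(\omega-x)=\Phi(\lambda(x+\cdot))+O(r^2|B|/n)$.

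The derivative of $\Phi$ in a direction $g$ is the integral of $g$ against the expected change of $H$ when one point is added \cite[Ch.~19]{lp}. Applying this twice bounds the second derivative in directions $g,g'$ by $4r^2\|g\|_1\|g'\|_1$. On $B$, $\lambda(x+\cdot)$ differs from the constant $\lambda(x)$ by at most $\delta=C(Rn^{-1/d})^\gamma$. Hence
\begin{equation}\label{eq:taylor}
\Phi(\lambda(x+\cdot))=\Phi(\lambda(x))+\sum_{i=1}^2\int_B\Psi_i(u,x)\big(\lambda_i(x+u)-\lambda_i(x)\big)du+O(r^2|B|^2\delta^2).
\end{equation}
Here $\Psi_i(u,x)$ is the expected change of $H$, at constant intensity $\lambda(x)$, when a point of color $i$ is added at $u$. By scale invariance and the Mecke formula, $n^{-1}\int\Phi(\lambda(x))dx=\theta_m\mu_\psi+O(n^{-1})$.

Reflection symmetry gives $\Psi_i(-u,x)=\Psi_i(u,x)$. The bound on second derivatives gives $|\Psi_i(u,x)-\Psi_i(u,x+u)|\le Cr^2|B|\delta$. By the substitution $(x,u)\mapsto(x+u,-u)$, the average over $x$ of the linear term in \eqref{eq:taylor} equals
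\[
\frac1{2n}\sum_i\int_{\T_n}\int_B\big(\Psi_i(u,x)-\Psi_i(u,x+u)\big)\big(\lambda_i(x+u)-\lambda_i(x)\big)du\,dx=O(r^2|B|^2\delta^2).
\]
Thus $|\E T'-\theta_m\mu_\psi|\le CR^{2d+4}(n^{-1}+n^{-2\gamma/d})$, which proves (b).
\end{pf}

\section*{C. Lower Bound Proof}

In this section we prove Lemma \ref{lem:main}. We rescale to $\T_n$, so that the Poisson process $\omega$ has unit intensity. All constants depend only on $d$ and $k$.

The graph is determined by the number of components of each type. Step 1 separates common types from rare ones. Steps 2 and 3 show that adding noise to the counts of common types barely changes the law of $G$. Step 4 shows that, with this noise, the law is essentially determined by a bounded number of cumulants. Step 5 shows that these cumulants agree under $p^0$ and $p^1$.

\subsection*{Step 1: Common and rare components}

Let $\mathbf x\subset\R^d$ be a set of $m\ge k+1$ points whose $k$-NN graph is connected. Its \emph{shape} is the isomorphism class of this ranked graph. If the points are colored, the isomorphism class with colors is its \emph{type}. Let $r_i$ be the distance from $x_i$ to its $k$th neighbor in $\mathbf x$, and put $v(\mathbf x)=\sum_ir_i^d$. We use two known facts.
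\begin{itemize}
\item In any configuration without ties, each location lies in at most $C$ of the $k$-NN balls $B(x_i,r_i)$. In particular, degrees are bounded \cite{mttv}.
\item There are at most $C^m$ types with at most $m$ vertices. Indeed, subgraphs of $k$-NN graphs with $m$ vertices have balanced separators of size $O(m^{1-1/d})$ \cite{mttv}. Unlabeled graphs in such a class can be encoded in $O(m)$ bits \cite{bbk}. Directions, ranks and colors take $O(m)$ more bits.
\end{itemize}

For a shape $\sigma$ with $m$ vertices, let $w_\sigma$ be the $d\mathbf x$-measure of the sets of shape $\sigma$ with centroid in $[0,1]^d$ and $v(\mathbf x)\le m$. By scaling, the corresponding measure for $v(\mathbf x)\le s$ is $w_\sigma(s/m)^{m-1}$. Integrating over all sets of shape $\sigma$ with centroid in $[0,1]^d$, we obtain
\begin{equation}\label{eq:scale}
\int e^{-cv(\mathbf x)}d\mathbf x=\frac{(m-1)!}{(cm)^{m-1}}\,w_\sigma\le C^mw_\sigma .
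\end{equation}

Call $\sigma$ \emph{common} if $m\le\varepsilon\log n$ and $w_\sigma\ge n^{-0.05}$, and \emph{rare} otherwise. Types and components are common or rare according to their shape. We choose $\varepsilon>0$ so that $C^{\varepsilon\log n}\le n^{0.01}$ for $C=2$ and for the constants in the count of types, in \eqref{eq:scale}, and in \eqref{eq:shield} below. In particular, there are at most $n^{0.01}$ common types.

Put $m_0=\lceil A_0\log n\rceil$ and $L=\log^3n$. Call a component \emph{tame} if it has at most $m_0$ vertices and all of them are $(\log n)$-regular. By Lemma \ref{lem:size}(c), we can fix $A_0$ so that all components are tame except with probability $n^{-5}$. A tame component has diameter at most $m_0\log n$, so its shape and centroid are well defined on the torus. Whether a given set is a tame component is determined within distance $L$ of its centroid.

We claim that there is $c_1>0$ such that, for each fixed $j$ and each ball $B$ of radius $4dL$,
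\begin{equation}\label{eq:rare}
\Pr(B\text{ contains the centroids of at least }j\text{ rare tame components})\le n^{-c_1j}.
\end{equation}
Put $i=\lceil j/2\rceil$. Either $i$ of these components have more than $\varepsilon\log n$ vertices, or $i$ of them have at most that many. In the first case, Lemma \ref{lem:size}(c) and a union bound over unit cubes bound the probability by $(CL^dn^{-c\varepsilon})^i$.

In the second case we use the Mecke formula. For $\mathbf x^1,\dots,\mathbf x^i$ to be components, their $k$-NN balls must contain no other points. By bounded overlap, the union of these balls has volume at least $c\sum_lv(\mathbf x^l)$. By \eqref{eq:scale}, the expected number of such $i$-tuples is at most $(|B|\,n^{0.01}n^{0.01}n^{-0.05})^i$. This proves \eqref{eq:rare}.

Put $j_0=\lceil7/c_1\rceil$. Call a tame component \emph{kept} if the ball of radius $2dL$ around its centroid contains the centroids of at most $L^{d+1}$ tame components, at most $j_0$ of which are rare. This rule ignores colors, is translation invariant, and is determined within distance $L':=(2d+1)L$ of the centroid. By \eqref{eq:rare}, Poisson tails and a union bound,
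\begin{equation}\label{eq:kept}
\Pr(\text{some component is not kept})\le Cn^{-5}.
\end{equation}

Let $\Gamma$ be the free abelian group generated by the isomorphism classes of connected colored ranked graphs. We identify $G$ with the sum of its components in $\Gamma$, and let $G'$ be the sum of the kept ones. For a function $F$ on $\Gamma$ and a type $\tau$, put $S_\tau F=F(\cdot+\tau)$ and $\nabla_\tau=S_\tau-1$.

\subsection*{Step 2: The law of $G$ is smooth in the common directions}

We show that under either hypothesis, for $|F|\le1$ and any common types $\tau_1,\dots,\tau_{10}$,
\begin{equation}\label{eq:smooth}
|\E\,\nabla_{\tau_1}\cdots\nabla_{\tau_{10}}F(G)|\le n^{-10/3}.
\end{equation}

The long flat contains a cube of side $n^{1/d}/4$ on which $p=1/2$. Use Euclidean coordinates in it, with a grid of closed unit tiles. Choose subcubes $Q_1,\dots,Q_{10}$ made of tiles, each of volume at least $cn$, at distance at least $cn^{1/d}$ from each other and from the boundary of the cube.

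For a set $\mathbf x$ of $m$ points with $v(\mathbf x)\le m$, let $\Sigma(\mathbf x)$ be the union of the tiles within distance $d$ of $\bigcup_iB(x_i,r_i)$. Its \emph{rim} consists of the other tiles that touch it. Say that $\omega$ \emph{shields} $\mathbf x$ if it has no point in $\Sigma(\mathbf x)$ and at least $k+1$ points in each rim tile. At most $C\sum_i(1+r_i^d)\le 2Cm$ tiles are involved, so
\begin{equation}\label{eq:shield}
\Pr(\omega\text{ shields }\mathbf x)\ge C^{-m}.
\end{equation}

Suppose that $\omega$ shields $\mathbf x$. In $\omega\cup\mathbf x$, no edge leaves $\mathbf x$, because its $k$-NN balls contain no point of $\omega$. A segment from a point of $\omega$ to $x_i$ meets a rim tile at a location $w$ with $\|w-x_i\|>d$. By \eqref{eq:star} with $r=\sqrt d$, no edge enters $\mathbf x$ either. So if $\mathbf x$ has type $\tau$, then
\begin{equation}\label{eq:insert}
G(\omega\cup\mathbf x)=G(\omega)+\tau .
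\end{equation}

Let $\mathcal X_i$ be the family of colored sets of type $\tau_i$ with centroid in $Q_i$ and $v(\mathbf x)\le|\mathbf x|$. Define
\[
U_i=\#\{\mathbf x\subset\omega:\ \mathbf x\in\mathcal X_i,\ \omega\setminus\mathbf x\text{ shields }\mathbf x\},\qquad
V_i=\int_{\mathcal X_i}1\{\omega\text{ shields }\mathbf x\}\,d\mathbf x ,
\]
where $d\mathbf x$ now includes fair independent colors. The pair $(U_i,V_i)$ is determined within distance $L$ of $Q_i$, so the ten pairs are independent. By the Mecke formula, $\E U_i=\E V_i=:a_i$.

Write the measure of $\mathcal X_i$ as $b_i|Q_i|$. If $\tau_i$ has shape $\sigma$ and $m$ vertices, then $b_i\ge2^{-m}w_\sigma\ge n^{-0.06}$. By \eqref{eq:shield}, $a_i\ge cb_in^{0.99}$.

Split $U_i$ and $V_i$ according to the tile that contains the centroid. Terms more than $CL$ apart are independent. Each term of $V_i$ is at most $b_i$. Each term of $U_i$ is at most $CL^d$, because distinct shielded sets occupy distinct tiles. Thus $\mathrm{Var}(V_i)\le CnL^db_i^2$ and $\mathrm{Var}(U_i)\le CnL^{3d}$. It follows that
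\begin{equation}\label{eq:conc}
\big(\E|U_i-a_i|+\E|V_i-a_i|\big)/a_i\le CL^{3d/2}n^{-0.43}\le n^{-1/3}.
\end{equation}

Let $\Xi$ be a bounded variable determined by the points at distance more than $L$ from $Q_i$. The Mecke formula and \eqref{eq:insert} give $\E[\Xi F(G)U_i]=\E[\Xi F(G+\tau_i)V_i]$ for every bounded $F$. Equivalently,
\[
\E[\Xi\,\nabla_{\tau_i}F(G)]=\E\Big[\Xi\,F(G)\frac{U_i-a_i}{a_i}\Big]-\E\Big[\Xi\,F(G+\tau_i)\frac{V_i-a_i}{a_i}\Big].
\]
Apply this for $i=1,\dots,10$ in turn, taking for $\Xi$ the product of the centered factors already produced. Then bound $F$ by $1$, and use independence and \eqref{eq:conc}. This proves \eqref{eq:smooth}.

\subsection*{Step 3: Reduction to slowly varying tests}

Put $\rho=n^{-0.01}$. Let $\zeta$ be the probability density on $\R$ proportional to $(\sin(\rho t)/t)^4$. It is entire of exponential type $4\rho$, so Bernstein's inequality gives $\|\zeta^{(j)}\|_1\le(4\rho)^j$. Define a law on $\mathbb Z$ by $\kappa(u)=\int_u^{u+1}\zeta$. Its $j$th difference has $\ell^1$ norm at most $(4\rho)^j$, and $\sum|u|\kappa(u)\le C/\rho$. Put
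\[
\cM:=\prod_{\tau\text{ common}}\ \sum_{u\in\mathbb Z}\kappa(u)S_\tau^u .
\]

By telescoping, $1-\cM=\sum_{\tau\text{ common}}\nabla_\tau P_\tau$, where each $P_\tau$ is a convolution with a signed measure of total variation at most $C/\rho$. By \eqref{eq:smooth}, for $|F|\le1$,
\[
|\E(1-\cM)^{10}F(G)|\le(Cn^{0.02}n^{-1/3})^{10}\le n^{-3}.
\]
Also $F-(1-\cM)^{10}F=\cM F'$, where $F'=\sum_{i=0}^9(1-\cM)^iF$ is bounded by $2^{10}$. Together with \eqref{eq:kept}, this gives under either hypothesis
\begin{equation}\label{eq:reduce}
|\E F(G)-\E\,\cM F'(G')|\le n^{-3}+Cn^{-5}.
\end{equation}

Consider the Banach space of functions on $\Gamma$ with finite norm
\[
\|F\|_*:=\sup_{j\ge0}\ \sup_{\tau_1,\dots,\tau_j\text{ common}}(4\rho)^{-j}\|\nabla_{\tau_1}\cdots\nabla_{\tau_j}F\|_\infty .
\]
The bounds on the differences of $\kappa$ give $\|\cM F'\|_*\le2^{10}$. The shifts $S_\tau$ are commuting isometries of this space. Let $\mathcal A$ be the commutative unital Banach algebra that they generate, with the operator norm. We have $\|\nabla_\tau\|\le2$ for all $\tau$, and $\|\nabla_\tau\|\le4\rho$ for common $\tau$. This algebra is the same under both hypotheses.

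\subsection*{Step 4: Cluster expansion}

Define an $\mathcal A$-valued polynomial in $t\in\mathbb C$ by
\[
\cZ(t):=\E\prod_{\mathbf x\text{ kept}}\big(1+t\nabla_{\tau(\mathbf x)}\big),
\]
where $\tau(\mathbf x)$ is the type of $\mathbf x$. Then $\|\cZ(1)\|\le1$ and
\begin{equation}\label{eq:Z1}
\E\,\cM F'(G')=(\cZ(1)\cM F')(0).
\end{equation}
We show that there is $c_2>0$ such that, on the disk $|t|<t_0:=n^{c_2}$,
\begin{equation}\label{eq:log}
\cZ(t)=\exp\cL(t),\qquad\cL\text{ is analytic},\qquad\cL(0)=0,\qquad\|\cL(t)\|\le n .
\end{equation}

Partition $\T_n$ into equal boxes with side in $[L,2L]$. Let $1+\xi_z$ be the product of the factors $1+t\nabla_{\tau(\mathbf x)}$ over the kept components with centroid in box $z$. There are at most $L^{d+1}$ factors, and at most $j_0$ of them are rare. Call two boxes \emph{linked} if their $L'$-neighborhoods meet. Each box is linked to at most $\chi=\chi(d)$ boxes, including itself. Families of the $\xi_z$ with no links between them are independent.

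Take $c_2=\min(0.005,\ c_1/(2j_0\chi))$. If box $z$ has no rare factor, then $\|\xi_z\|\le(1+4\rho t_0)^{L^{d+1}}-1=o(1)$. Otherwise $\|\xi_z\|\le Ct_0^{j_0}$, and by \eqref{eq:rare} this case has probability at most $n^{-c_1}$. Hence
\[
\eta:=\sup_{z,\,|t|<t_0}(\E\|\xi_z\|^\chi)^{1/\chi}=o(1).
\]
The boxes can be divided into $\chi$ classes, with no links between distinct boxes of one class. H\"older's inequality then gives $\|\E\prod_{z\in S}\xi_z\|\le\eta^{|S|}$ for every set $S$ of boxes.

For a set $\Lambda$ of boxes put $\cZ_\Lambda=\E\prod_{z\in\Lambda}(1+\xi_z)$. Following \cite{dob}, we prove by induction on $|\Lambda|$ that $\cZ_\Lambda$ is invertible and that
\begin{equation}\label{eq:ratio}
\|\cZ_{\Lambda\cup\{z\}}\cZ_\Lambda^{-1}-1\|\le\tfrac12\qquad(z\notin\Lambda).
\end{equation}
By the induction hypothesis, $\cZ_\Lambda$ is a product of ratios within $1/2$ of the identity. Each has an inverse of norm at most $2$. So $\cZ_\Lambda$ is invertible, and $\|\cZ_{\Lambda'}\cZ_\Lambda^{-1}\|\le2^{|\Lambda\setminus\Lambda'|}$ for $\Lambda'\subseteq\Lambda$.

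Expand the product defining $\cZ_{\Lambda\cup\{z\}}$, and group the terms containing $\xi_z$ by the linked cluster $S$ of $z$. Independence gives
\[
\cZ_{\Lambda\cup\{z\}}-\cZ_\Lambda=\sum_S\Big(\E\prod_{y\in S}\xi_y\Big)\cZ_{\Lambda\setminus\bar S}.
\]
Here $S$ ranges over the connected subsets of $\Lambda\cup\{z\}$ that contain $z$, and $\bar S$ is the set of boxes linked to $S$. There are at most $(e\chi)^s$ such sets of size $s$, and $|\bar S|\le\chi s$. The left side of \eqref{eq:ratio} is therefore at most $\sum_{s\ge1}(e\chi2^\chi\eta)^s\le1/2$, which completes the induction.

Now add the boxes one at a time, and let $\cL$ be the sum of the logarithms of the successive ratios, each defined by its power series. There are at most $n$ terms, each of norm at most $\log2$. This proves \eqref{eq:log}.

Write $\cL(t)=\sum_{j\ge1}\cL_jt^j$. Cauchy's estimate gives $\|\cL_j\|\le nt_0^{-j}$. With the constant $J=\lceil6/c_2\rceil$, we obtain
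\begin{equation}\label{eq:tail}
\sum_{j>J}\|\cL_j\|\le n^{-5}.
\end{equation}

\subsection*{Step 5: Matching the first $J$ coefficients}

Take $A=J(A_0+1)$, so that $Jm_0\le A\log n$. By the Mecke formula, the coefficient of $t^j$ in $\cZ$ is $\frac1{j!}\int z_j(y_1,\dots,y_j)\,dy$, where
\[
z_j(y)=\int\Pr\Big(\text{each }y_i+\mathbf x^i\text{ is a kept component of }\omega\cup\bigcup_l(y_l+\mathbf x^l)\Big)\prod_{i=1}^j\E_{\rm col}\nabla_{\tau(y_i+\mathbf x^i)}\ d\mathbf x^1\cdots d\mathbf x^j .
\]
Each $\mathbf x^i$ ranges over the sets with centroid $0$ and at most $m_0$ points, with the measure obtained by factoring out the centroid. The symbol $\E_{\rm col}$ averages over the colors of the inserted points.

The probability in this formula is translation invariant and does not involve $p$. Each color average is a polynomial of degree at most $m_0$ in the values of $p$ at the inserted points. Moreover, if the $y_i$ split into two groups more than $2L'$ apart, then $z_j$ is the product of the corresponding functions of the two groups.

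Since $\mathcal A$ is commutative, the usual formula for the logarithm of a power series gives $\cL_j=\frac1{j!}\int u_j(y)\,dy$, with
\[
u_j(y)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{\beta\in\pi}z_{|\beta|}\big((y_i)_{i\in\beta}\big).
\]
The sum is over the partitions $\pi$ of $\{1,\dots,j\}$. This is a joint cumulant, so it vanishes whenever the functions $z$ factor over two groups. Hence $u_j(y)=0$ unless every $y_i$ is within distance $2(j-1)L'$ of $y_1$.

For $j\le J$, integrate out $y_2,\dots,y_j$ to write $\cL_j=\int_{\T_n}\Theta_j(p(y+\cdot))\,dy$. The functional $\Theta_j$ is the same under both hypotheses, and it depends only on the restriction of its argument to $B(0,2JL')$. If that restriction is a constant $t$, its value is a polynomial $q_j(t)$ of degree at most $Jm_0$, with coefficients in $\mathcal A$.

After rescaling, every flat has length at least $n^{1/d}/\log^2n>4JL'$. The two staircases therefore agree, up to translation, within distance $4JL'$ of corresponding ramps. So the locations $y$ within distance $2JL'$ of a ramp contribute equally under the two hypotheses. The remaining locations give
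\[
\cL_j^0-\cL_j^1=n\sum_i(\ell_i^0-\ell_i^1)\,q_j(t_i)=0\qquad(j\le J),
\]
by \eqref{eq:match}, where superscripts indicate the hypothesis.

By \eqref{eq:tail}, $\|\cL^1(1)-\cL^0(1)\|\le2n^{-5}$. Since $\cZ^1(1)=\cZ^0(1)\exp(\cL^1(1)-\cL^0(1))$ and $\|\cZ^0(1)\|\le1$, we get $\|\cZ^1(1)-\cZ^0(1)\|\le4n^{-5}$. Combining this with \eqref{eq:Z1} and \eqref{eq:reduce} yields
\[
|\E^0F(G)-\E^1F(G)|\le2n^{-3}+Cn^{-5}\qquad\text{for all }|F|\le1 .
\]
The total variation distance is half the supremum of the left side. This proves Lemma \ref{lem:main}. \hfill$\square$

\end{document}
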